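\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RR}{\mathcal{R}}

\title{A short proof of the correspondence between M- and T-stationary points for cardinality-constrained optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of L\"ammel and Shikhman which links the M-stationary points of a cardinality-constrained optimization problem to the T-stationary points of its regularized continuous reformulation. The proof sorts the regularization costs and examines the last positive auxiliary variable. One inequality at this index leads to an explicit list of all T-stationary points and their multipliers, without any constraint qualification. Both directions of the theorem, including nondegeneracy, indices and the binomial count, are read off from this list. As by-products, we count the T-stationary points over a degenerate M-stationary point, and we show that the extra hypothesis in the reverse direction can be dropped if all these points are considered together.
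\end{abstract}

\noindent{\bf Keywords:} cardinality constraint, continuous reformulation, M-stationarity, T-stationarity, nondegeneracy, index

\smallskip
\noindent{\bf MSC-classification: 90C26, 49M20}

\section{Introduction}

A cardinality-constrained optimization problem is a nonlinear program in which at most $s$ of the $n$ variables may differ from zero:
\[
\mbox{CCOP}:\quad \min_{x\in\R^n}\ f(x)\quad\mbox{s.\,t.}\quad h(x)=0,\quad g(x)\ge 0,\quad \|x\|_0\le s .
\]
Here $\|x\|_0$ is the number of nonzero entries of $x$, and $s$ is an integer with $0\le s<n$. The functions $f$, $h=(h_p,\,p\in P)$ and $g=(g_q,\,q\in Q)$ are of class $C^2$, with $P$ and $Q$ finite.

Burdakov, Kanzow and Schwartz \cite{bks} replaced the cardinality constraint by continuous constraints on auxiliary variables $y\in\R^n$. Their reformulation is the case $c=0$, $\varepsilon=0$ of
\[
\begin{array}{rl}
\displaystyle \RR(c,\varepsilon):\quad \min_{x,y}\ f(x)+c^Ty\quad\mbox{s.\,t.} & h(x)=0,\quad g(x)\ge 0,\quad \displaystyle\sum_{i=1}^n y_i\ge n-s,\\[2ex]
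& x_iy_i=0,\quad 0\le y_i\le 1+\varepsilon,\quad i=1,\ldots,n.
\end{array}
\]
Morse theory for CCOP is based on nondegenerate M-stationary points and their M-indices \cite{ccop}. For mathematical programs with orthogonality type constraints (MPOC), such as $\RR$, this role is played by nondegenerate T-stationary points and their T-indices \cite{mpoc}. For $c=0$, $\varepsilon=0$, however, no T-stationary point is nondegenerate \cite{mpoc}. This led L\"ammel and Shikhman \cite{global} to introduce the parameters $c$ and $\varepsilon$. According to their main result, a nondegenerate M-stationary point $\bar x$ gives rise to exactly
\[
\binom{n-\|\bar x\|_0-1}{n-s-1}
\]
T-stationary points of $\RR$, all nondegenerate and of the same index as $\bar x$. A converse holds under an extra condition on the multipliers, called NDT5. These are Theorems 2 and 3 of \cite{global}; we always refer to the numbering of the arXiv version.

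Our purpose is to prove both statements, under the same hypotheses, by a simpler argument. The proof in \cite{global} first compares the constraint qualifications of the two problems and determines the possible entries of $y$. It then constructs some T-stationary points, rules out further ones with the help of nondegeneracy, and treats the converse separately. We instead solve the T-stationarity conditions directly. Let the costs $c_i$ be sorted increasingly, and let $j$ be the last index with $y_j>0$. The multiplier of the summation constraint is at least $c_j$. This forces both the summation constraint and the upper bounds on all other positive $y_i$ to be active. Hence $y$ is determined by its support, and the active gradients with respect to $y$ form a basis of $\R^n$. The first fact gives the count, and the second gives the type. Sorting and singling out one critical item is Dantzig's method for the continuous knapsack problem \cite{dantzig}. We use this idea, but the proof invokes no result from the literature.

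Section \ref{sec:ccop} collects the definitions for CCOP. Section \ref{sec:reg} contains those for $\RR$, followed by the proof (Lemma \ref{lem:list} and Theorem \ref{thm:main}) and two corollaries. Section \ref{sec:comp} explains what is shared with earlier work and which steps have been removed.

We write $e_1,\ldots,e_n$ for the unit vectors of $\R^n$ and $e$ for their sum. A $k$-subset is a subset with $k$ elements. The symbol $D^2L\restriction_{\mathcal T}$ means the Hessian of $L$, viewed as a bilinear form on the subspace $\mathcal T$.

\section{Cardinality-constrained optimization problems}
\label{sec:ccop}

For $\bar x\in\R^n$ put
\[
Q_0(\bar x)=\{q\in Q\mid g_q(\bar x)=0\},\qquad I_0(\bar x)=\{i\mid \bar x_i=0\}.
\]
The active gradients with respect to $x$ are
\begin{equation}
\label{eq:xgrad}
\nabla h_p(\bar x),\ p\in P,\qquad \nabla g_q(\bar x),\ q\in Q_0(\bar x),\qquad e_i,\ i\in I_0(\bar x).
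\end{equation}
Their orthogonal complement in $\R^n$ is the tangent space $\mathcal T_{\bar x}$.

\begin{definition}[CC-LICQ, see \cite{cks}]
CC-LICQ holds at a feasible point $\bar x$ of CCOP if the family (\ref{eq:xgrad}) is linearly independent.
\end{definition}

\begin{definition}[M-stationarity, see \cite{bks}]
A feasible point $\bar x$ of CCOP is M-stationary with multipliers $(\lambda,\mu,\gamma)$ if
\begin{equation}
\label{eq:M}\tag{M}
\nabla f(\bar x)=\sum_{p\in P}\lambda_p\nabla h_p(\bar x)+\sum_{q\in Q_0(\bar x)}\mu_q\nabla g_q(\bar x)+\sum_{i\in I_0(\bar x)}\gamma_ie_i,\qquad \mu\ge 0 .
\end{equation}
\end{definition}

Under CC-LICQ, (\ref{eq:M}) determines the multipliers, and with them the Lagrange function
\[
L(x)=f(x)-\sum_{p\in P}\lambda_ph_p(x)-\sum_{q\in Q_0(\bar x)}\mu_qg_q(x)-\sum_{i\in I_0(\bar x)}\gamma_ix_i .
\]

\begin{definition}[Nondegeneracy and M-index, see \cite{ccop}]
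Nondegeneracy of an M-stationary point $\bar x$ consists of four conditions:
\begin{itemize}
\item[] NDM1: CC-LICQ holds at $\bar x$;
\item[] NDM2: $\mu_q>0$ for all $q\in Q_0(\bar x)$;
\item[] NDM3: if $\|\bar x\|_0<s$, then $\gamma_i\ne0$ for all $i\in I_0(\bar x)$;
\item[] NDM4: $D^2L(\bar x)\restriction_{\mathcal T_{\bar x}}$ is nonsingular.
\end{itemize}
The M-index of such a point is $QI+SI$. The quadratic index $QI$ counts the negative eigenvalues of the form in NDM4, and $SI=s-\|\bar x\|_0$ is the sparsity index.
\end{definition}

\section{Regularized continuous reformulation}
\label{sec:reg}

We work throughout under the hypothesis of \cite{global}.

\begin{assumption}
\label{ass}
The costs $c_1,\ldots,c_n$ are distinct positive numbers, and $0<\varepsilon\le\frac1{n-s}$.
\end{assumption}

After renumbering the coordinates of $x$ and $y$ simultaneously, we may suppose that
\[
0<c_1<c_2<\cdots<c_n .
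\]
Abbreviate $k=n-s\ge1$, $u=1+\varepsilon$ and $r=1-(k-1)\varepsilon$. Since $0\le(k-1)\varepsilon<1$, we have
\begin{equation}
\label{eq:div}
k=(k-1)u+r,\qquad 0<r<u .
\end{equation}

At a feasible point $(\bar x,\bar y)$ of $\RR$, the set $I_0(\bar x)$ is the disjoint union of
\[
a_{01}=\{i\mid \bar x_i=0,\ \bar y_i>0\}\quad\mbox{and}\quad a_{00}=\{i\mid \bar x_i=0,\ \bar y_i=0\}.
\]
The active gradients with respect to $y$ are
\begin{equation}
\label{eq:ygrad}
e_i\ \mbox{ for } \bar y_i\in\{0,u\},\qquad e\ \mbox{ if } e^T\bar y=k .
\end{equation}

\begin{definition}[MPOC-LICQ, see \cite{mpoc,global}]
MPOC-LICQ holds at a feasible point $(\bar x,\bar y)$ of $\RR$ if the vectors $(v,0)$ with $v$ from (\ref{eq:xgrad}) and $(0,w)$ with $w$ from (\ref{eq:ygrad}) form a linearly independent family. Their orthogonal complement in $\R^{2n}$ is the tangent space $\mathcal T^{\RR}_{(\bar x,\bar y)}$.
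\end{definition}

\begin{definition}[T-stationarity, see \cite{mpoc,global}]
A feasible point $(\bar x,\bar y)$ of $\RR$ is T-stationary with multipliers $(\lambda,\mu,\gamma,\tau,\nu)$, where $\tau\in\R$ and $\nu\in\R^n$, if (\ref{eq:M}) holds and
\begin{gather}
c=\tau e+\nu,\qquad \nu_i=0\ \mbox{ if } 0<\bar y_i<u,\qquad \nu_i\le0\ \mbox{ if } \bar y_i=u, \label{eq:T1}\tag{T1}\\
\tau\ge0,\qquad \tau\,(e^T\bar y-k)=0, \label{eq:T2}\tag{T2}\\
\gamma_i=0\ \mbox{ or }\ \nu_i\le0\quad\mbox{for each } i\in a_{00}. \label{eq:T3}\tag{T3}
\end{gather}
\end{definition}

This is Definition 6 of \cite{global}, with the $x$-rows and the $y$-rows written separately. In the symbols used there, $\lambda=\bar\lambda$, $\mu=\bar\mu_1$, $\tau=\bar\mu_3$, and
\[
\gamma_i=\begin{cases}\bar\sigma_{1,i}, & i\in a_{01},\\ \bar\varrho_{1,i}, & i\in a_{00},\end{cases}
\qquad
\nu_i=\begin{cases}-\bar\mu_{2,i}, & \bar y_i=u,\\ \bar\sigma_{2,i}, & \bar x_i\ne0,\\ \bar\varrho_{2,i}, & i\in a_{00},\\ 0, & 0<\bar y_i<u.\end{cases}
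\]
The Lagrange function of $\RR$ takes the form
\[
L^{\RR}(x,y)=L(x)+c^Ty-\tau\,(e^Ty-k)-\nu^T(y-\bar y).
\]

\begin{definition}[Nondegeneracy and T-index, see \cite{mpoc,global}]
Nondegeneracy of a T-stationary point $(\bar x,\bar y)$ consists of four conditions:
\begin{itemize}
\item[] NDT1: MPOC-LICQ holds at $(\bar x,\bar y)$;
\item[] NDT2: $\mu_q>0$ for all $q\in Q_0(\bar x)$, $\nu_i<0$ whenever $\bar y_i=u$, and $\tau>0$ if $e^T\bar y=k$;
\item[] NDT3: $\gamma_i\ne0$ and $\nu_i<0$ for all $i\in a_{00}$;
\item[] NDT4: $D^2L^{\RR}(\bar x,\bar y)\restriction_{\mathcal T^{\RR}_{(\bar x,\bar y)}}$ is nonsingular.
\end{itemize}
The T-index of such a point is $QI+BI$. The quadratic index $QI$ counts the negative eigenvalues of the form in NDT4, and $BI=|a_{00}|$ is the biactive index. A fifth condition, which is not part of nondegeneracy, reads
\begin{itemize}
\item[] NDT5: if $a_{00}\ne\emptyset$, then $\gamma_i\ne0$ for all $i\in a_{01}$.
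\end{itemize}
\end{definition}

We now solve (\ref{eq:T1})--(\ref{eq:T3}). For a $k$-subset $S\subseteq\{1,\ldots,n\}$ define $y^S\in\R^n$ by
\[
y^S_i=\begin{cases}u, & i\in S,\ i<\max S,\\ r, & i=\max S,\\ 0, & i\notin S.\end{cases}
\]
By (\ref{eq:div}), this vector lies in $[0,u]^n$, has support $S$, and satisfies $e^Ty^S=k$.

\begin{lemma}[All T-stationary points of $\RR$]
\label{lem:list}
A point $(\bar x,\bar y)$ is T-stationary with multipliers $(\lambda,\mu,\gamma,\tau,\nu)$ if and only if $\bar x$ is M-stationary with multipliers $(\lambda,\mu,\gamma)$ and there is a $k$-subset $S\subseteq I_0(\bar x)$ such that, with $j=\max S$,
\begin{gather}
\bar y=y^S,\qquad \tau=c_j,\qquad \nu=c-c_je, \label{eq:form}\\
\gamma_i=0\quad\mbox{for all } i\in I_0(\bar x)\mbox{ with } i>j. \label{eq:tail}
\end{gather}
\end{lemma}

\begin{proof}
Let $(\bar x,\bar y)$ be T-stationary, and let $S$ be the support of $\bar y$. Feasibility gives $\emptyset\ne S\subseteq I_0(\bar x)$. At the index $j=\max S$, condition (\ref{eq:T1}) yields $\nu_j\le 0$, that is,
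\[
\tau\ge c_j .
\]
Thus $\tau>0$, and $e^T\bar y=k$ by (\ref{eq:T2}). Also $\nu_i=c_i-\tau<0$ for $i<j$, so $\bar y_i=u$ for all $i\in S\setminus\{j\}$ by (\ref{eq:T1}). Therefore
\[
k=(|S|-1)u+\bar y_j,\qquad 0<\bar y_j\le u .
\]
A real number has only one representation as an integer multiple of $u$ plus a remainder in $(0,u]$. Comparison with (\ref{eq:div}) gives $|S|=k$ and $\bar y_j=r$, so $\bar y=y^S$. As $0<r<u$, we get $\nu_j=0$ from (\ref{eq:T1}), which proves (\ref{eq:form}). An index $i\in I_0(\bar x)$ with $i>j$ lies in $a_{00}$ and has $\nu_i=c_i-c_j>0$, so (\ref{eq:T3}) gives (\ref{eq:tail}). Finally, $\|\bar x\|_0\le n-|S|=s$. Hence $\bar x$ is feasible for CCOP, and it is M-stationary by (\ref{eq:M}).

Conversely, let $\bar x$ be M-stationary and let (\ref{eq:form}), (\ref{eq:tail}) hold. The point $(\bar x,y^S)$ is feasible because $S\subseteq I_0(\bar x)$. Condition (\ref{eq:T1}) holds since $\nu_j=0$ and $\nu_i<0$ for $i<j$. Condition (\ref{eq:T2}) holds since $\tau>0$ and $e^Ty^S=k$. In (\ref{eq:T3}) we have $\nu_i\le0$ if $i\le j$, and $\gamma_i=0$ if $i>j$.
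\end{proof}

Parts a) and b) of the next statement are Theorems 2 and 3 of \cite{global}, respectively.

\begin{theorem}[Stationarity between CCOP and $\RR$, see \cite{global}]
\label{thm:main}
\leavevmode
\begin{itemize}
\item[a)] For every M-stationary point $\bar x$ of CCOP, the number of T-stationary points of $\RR$ of the form $(\bar x,\bar y)$ is at least $\binom{n-\|\bar x\|_0-1}{n-s-1}$. If $\bar x$ is nondegenerate with M-index $m$, then equality holds, and each of these points is nondegenerate, satisfies NDT5 and has T-index $m$.
\item[b)] For every T-stationary point $(\bar x,\bar y)$ of $\RR$, the point $\bar x$ is M-stationary for CCOP. If $(\bar x,\bar y)$ is nondegenerate, satisfies NDT5 and has T-index $m$, then $\bar x$ is nondegenerate with M-index $m$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Type.} Let $(\bar x,\bar y)$ be T-stationary, with $S$, $j$ and multipliers as in Lemma \ref{lem:list}. In particular, $\bar x$ is M-stationary. We compare the nondegeneracy conditions.
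\begin{itemize}
\item The family (\ref{eq:ygrad}) consists of $e$ and the $e_i$ with $i\ne j$, so it is a basis of $\R^n$. Hence NDT1 $\Leftrightarrow$ NDM1 and $\mathcal T^{\RR}_{(\bar x,\bar y)}=\mathcal T_{\bar x}\times\{0\}$. If NDT1 and NDM1 fail, both points are degenerate. So let them hold; the multipliers are then unique.
\item The difference $L^{\RR}(x,y)-L(x)$ is affine, so the two restricted Hessians are the same form. Hence NDT4 $\Leftrightarrow$ NDM4, and the quadratic indices agree.
\item By (\ref{eq:form}), $\tau>0$ and $\nu_i<0$ for all $i<j$. Hence NDT2 $\Leftrightarrow$ NDM2.
\item Since $a_{00}=I_0(\bar x)\setminus S$, we have $BI=|I_0(\bar x)|-k=s-\|\bar x\|_0=SI$.
\item If $i\in a_{00}$ and $\gamma_i\ne0$, then $i<j$ by (\ref{eq:tail}), so $\nu_i<0$ is automatic. Thus NDT3 and NDT5 together say that $\gamma_i\ne0$ on all of $I_0(\bar x)$ whenever $BI>0$. As $BI=SI$, this is NDM3.
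\end{itemize}
So $\bar x$ is nondegenerate if and only if $(\bar x,\bar y)$ is nondegenerate and satisfies NDT5, and the indices are then equal. This proves b), and all of a) except for the count.

\emph{Number.} Let $\bar x$ be M-stationary and put $i^*=\max I_0(\bar x)$. By Lemma \ref{lem:list}, we must count the $k$-subsets $S\subseteq I_0(\bar x)$ which satisfy (\ref{eq:tail}) for some multipliers of $\bar x$. If $i^*\in S$, then (\ref{eq:tail}) is vacuous, and the number of such subsets is
\[
\binom{|I_0(\bar x)|-1}{k-1}=\binom{n-\|\bar x\|_0-1}{n-s-1}.
\]
If $i^*\notin S$, then $|I_0(\bar x)|>k$, i.\,e.\ $\|\bar x\|_0<s$, and (\ref{eq:tail}) requires $\gamma_{i^*}=0$. For nondegenerate $\bar x$ the multipliers are unique, and NDM3 excludes this.
\end{proof}

The rest of the section is not needed for Theorem \ref{thm:main}. Since Lemma \ref{lem:list} assumes no regularity, it also turns the lower bound in a) into an exact formula.

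\begin{corollary}[Exact count without nondegeneracy]
\label{cor:count}
Let $\bar x$ be M-stationary, with $I_0(\bar x)=\{i_1<\cdots<i_N\}$. Let $\ell\in\{1,\ldots,N\}$ be minimal such that $\bar x$ has multipliers with $\gamma_i=0$ for all $i\in I_0(\bar x)$, $i>i_\ell$. Then the number of T-stationary points of the form $(\bar x,\bar y)$ is
\[
\binom{N}{n-s}-\binom{\ell-1}{n-s}.
\]
\end{corollary}

\begin{proof}
A $k$-subset $S\subseteq I_0(\bar x)$ satisfies (\ref{eq:tail}) for some multipliers exactly if $\max S\ge i_\ell$. This means that $S$ is not contained in $\{i_1,\ldots,i_{\ell-1}\}$.
\end{proof}

Condition NDT5 cannot be omitted from Theorem \ref{thm:main}b), see Example 1 of \cite{global}. It does become unnecessary when all T-stationary points over $\bar x$ are taken into account.

\begin{corollary}[Nondegeneracy without NDT5]
\label{cor:all}
An M-stationary point $\bar x$ is nondegenerate if and only if all T-stationary points of the form $(\bar x,\bar y)$ are nondegenerate.
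\end{corollary}

\begin{proof}
One implication is contained in Theorem \ref{thm:main}a). For the other, let all these T-stationary points be nondegenerate. At least one exists, so the equivalences in the proof of Theorem \ref{thm:main} give NDM1, NDM2 and NDM4. Suppose that NDM3 fails. Then $|I_0(\bar x)|>k$, and $\gamma_i=0$ for some $i\in I_0(\bar x)$. Let $S$ consist of the $k$ largest elements of $I_0(\bar x)\setminus\{i\}$. No element of $I_0(\bar x)$ other than $i$ can exceed $\max S$, so (\ref{eq:tail}) holds and $(\bar x,y^S)$ is T-stationary. It violates NDT3 at $i\in a_{00}$, a contradiction.
\end{proof}

\begin{example}[A degenerate M-stationary point, cf.\ \cite{global}]
Example 1 of \cite{global} has $n=2$, $s=1$, $P=Q=\emptyset$ and $f(x)=(x_1-1)^2+x_2^2$. At $\bar x=0$ we find $\gamma=(-2,0)$, so NDM3 fails. Here $N=2$ and $\ell=1$, and Corollary \ref{cor:count} gives two T-stationary points. The one with $\bar y=(0,1)$ is discussed in \cite{global}; it is nondegenerate and violates NDT5. The one with $\bar y=(1,0)$ violates NDT3, in accordance with Corollary \ref{cor:all}.
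\end{example}

\begin{remark}[Constraint qualifications at other feasible points]
Theorem 1 of \cite{global} asserts that CC-LICQ and MPOC-LICQ are equivalent at all feasible points of $\RR$. We did not use this, but it also follows from (\ref{eq:div}). Any $n$ of the vectors $e,e_1,\ldots,e_n$ are linearly independent, and all $n+1$ could occur in (\ref{eq:ygrad}) only if $k$ were an integer multiple of $u$. Hence the family (\ref{eq:ygrad}) is always linearly independent.
\end{remark}

\section{Comparison to the literature}
\label{sec:comp}

The problem $\RR$, condition NDT5 and Theorem \ref{thm:main} are due to L\"ammel and Shikhman \cite{global}, and theirs is the only earlier proof known to us. The arXiv version of their sequel \cite{scholtes} quotes the correspondence and repeats the lemma on the $y$-variables with the same proof.

Several ingredients above already occur in \cite{global}. Their Lemma 1 shows that $\bar y$ has $k-1$ entries equal to $u$, one equal to $r$, and zeros elsewhere. The vectors $y^S$ with $\max S=\max I_0(\bar x)$, their multipliers (\ref{eq:form}), the product form of the tangent space and the identity $BI=SI$ appear in the proof of their Theorem 2. A threshold in a sorted list, with one fractional item at the threshold, is the pattern of Dantzig's knapsack solution \cite{dantzig}.

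What we add is the argument from the last index of the support, and the resulting criterion (\ref{eq:tail}), which is necessary and sufficient at every M-stationary point. This removes the following parts of the original proof.
\begin{itemize}
\item[a)] Lemma 1 of \cite{global} uses three arguments by contradiction, against an inactive summation constraint, a support that is too small, and a support that is too large. Its statement leaves the position of the entry $r$ open. Here the inequality $\tau\ge c_j$ and one division with remainder give the entries, their positions and the multipliers together.
\item[b)] The exact count in \cite{global} needs a second analysis of the multiplier equations, for a hypothetical T-stationary point outside the constructed family. Here the list is complete from the start, and nondegeneracy enters the count only through $\gamma_{i^*}\ne0$.
\item[c)] Both directions in \cite{global} rely on a preliminary theorem on constraint qualifications, proved by a case distinction. Here it suffices that $e$ and the $e_i$, $i\ne j$, form a basis, and the same fact gives the tangent space.
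\item[d)] The reverse direction has its own proof in \cite{global}. Here (\ref{eq:form}) holds at every T-stationary point, so each comparison of nondegeneracy conditions is an equivalence and is made once.
\end{itemize}
Corollaries \ref{cor:count} and \ref{cor:all} are not stated in \cite{global}, and we are not aware of them elsewhere.

\section*{Conclusions}

Once the costs are sorted, the T-stationary points of $\RR$ over an M-stationary point $\bar x$ have a simple description. They correspond to those $(n-s)$-subsets of $I_0(\bar x)$ beyond whose largest element some multiplier vector $\gamma$ of $\bar x$ vanishes. At each of them the active constraints fix $y$ completely, so the auxiliary variables contribute nothing to the tangent space. The theorem of L\"ammel and Shikhman follows from these two facts, as do the exact count at degenerate points and a characterization of nondegeneracy which does not involve NDT5.

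\begin{thebibliography}{9}

\bibitem{bks}
O.~P. Burdakov, C. Kanzow, and A. Schwartz.
Mathematical programs with cardinality constraints: reformulation by complementarity-type conditions and a regularization method.
{\em SIAM Journal on Optimization}, 26:397--425, 2016.

\bibitem{cks}
M. \v{C}ervinka, C. Kanzow, and A. Schwartz.
Constraint qualifications and optimality conditions for optimization problems with cardinality constraints.
{\em Mathematical Programming}, 160:353--377, 2016.

\bibitem{dantzig}
G.~B. Dantzig.
Discrete-variable extremum problems.
{\em Operations Research}, 5:266--277, 1957.

\bibitem{ccop}
S. L\"ammel and V. Shikhman.
Cardinality-constrained optimization problems in general position and beyond.
arXiv:2106.08083, 2021.

\bibitem{global}
S. L\"ammel and V. Shikhman.
Global aspects of the continuous reformulation for cardinality-constrained optimization problems.
arXiv:2212.13422, 2022.

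\bibitem{mpoc}
S. L\"ammel and V. Shikhman.
Optimality conditions for mathematical programs with orthogonality type constraints.
{\em Set-Valued and Variational Analysis}, 31, 2023.

\bibitem{scholtes}
S. L\"ammel and V. Shikhman.
Extended convergence analysis of the Scholtes-type regularization for cardinality-constrained optimization problems.
{\em Mathematical Programming}, pages 207--243, 2025. doi:10.1007/s10107-024-02082-3. arXiv:2212.14577.

\end{thebibliography}

\end{document}
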